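\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,tabularx,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}

\begin{document}

\title{An Exchange-Free Optimality Proof for\\
Shortest-First Task Admission on a Single Core}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ tasks with deadlines are available at the same time on one non-preemptive core. Nguyen et al.\ examine the tasks from shortest to longest and accept a task whenever it can be inserted into a deadline-ordered queue without making any task late. Their main theorem states that this rule, which goes back to Moore, serves the largest possible number of tasks on time. Both their proof and the much shorter proof of Menezes and Plaxton turn an optimal solution into the greedy one by repeated exchanges. This note gives a direct proof. It is a single induction whose step picks one task and checks one chain of inequalities, and it needs no auxiliary lemma. It allows arbitrary tie-breaking and also yields the known fact that the first $m$ accepted tasks have the least total processing time among all sets of $m$ tasks that can be served on time. An $\mathcal{O}(N\log N)$ implementation is included for completeness.
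\end{abstract}

\begin{IEEEkeywords}
Deadlines, greedy algorithm, job scheduling, number of late jobs, optimality proof.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\subsection{Background}
\IEEEPARstart{A}{n} overloaded edge server cannot meet every deadline, so it must choose which tasks to serve. When the server has one core and all tasks are available together, maximizing the number served on time is the classical scheduling problem $1\,||\sum U_j$.

Nguyen et al.~\cite{nguyen} build an offloading scheme for mobile edge computing on a greedy algorithm for this problem. The algorithm examines short tasks first and never withdraws a task once it has been accepted. Their main theoretical result is that the algorithm is optimal \cite[Lemma~4]{nguyen}, and they state a running time of $\mathcal{O}(N\log N)$ for $N$ tasks.

\subsection{Motivation and Main Contributions}
The proof in \cite{nguyen} rewrites an optimal schedule, position by position, until it agrees with the greedy schedule. It takes three preliminary lemmas, four cases and a block-replacement procedure. The simplest earlier proof known to us, due to Menezes and Plaxton \cite[Sec.~4]{menezes}, also rewrites an optimal solution, but swaps only one pair of tasks at a time.

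Rewriting turns out to be unnecessary. Suppose that a competing schedule has one task more than the algorithm has accepted so far. Among its tasks that have not been accepted, the one with the \emph{latest deadline} still fits into the algorithm's queue. This observation leads to the following contributions, both for one core and a common arrival time.
\begin{enumerate}
\item We prove optimality by one short induction (Theorem~\ref{thm:main}). The competitor may run its tasks in any order, and ties may be broken in any way. No scheduling result is assumed, not even the earliest-deadline-first rule.
\item The same induction shows that, for every attainable $m$, the first $m$ accepted tasks have minimum total processing time among the sets of $m$ tasks that can be served on time.
\end{enumerate}
Both statements are known; the contribution is the proof. So that the whole claim of \cite{nguyen} about this algorithm is covered, we also verify the running time, using a static form of the tree in \cite{menezes}.

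Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} contains the algorithm and all proofs. Section~\ref{sec:discussion} compares the argument with its predecessors, and Section~\ref{sec:conclusion} sums up.

\section{Related Work}
\label{sec:related}
Earlier work follows two algorithms, both published in Moore's paper \cite{moore}. The better-known one, the Moore--Hodgson algorithm, scans tasks by deadline and discards a longest task whenever a deadline is missed. Its correctness proofs include those of Maxwell \cite{maxwell}, Sturm \cite{sturm}, and Cheriyan, Ravi and Skutella \cite{cheriyan}. Sturm's proof is inductive, and he notes that it also covers Moore's own version.

The other algorithm scans tasks by processing time, and it is the rule used in \cite{nguyen}. Our account of its history follows \cite{menezes}. Lin and Wang \cite{lin} stated it in its present form and showed that its output has minimum total processing time among the largest feasible sets. Zhao and Yuan \cite{zhao} proved the corresponding property at every cardinality for one tie-breaking order, and gave an $\mathcal{O}(N\log N)$ implementation. Nested optimal sets of this kind also appear as Lawler's ``tower of sets'' \cite{lawler}.

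The closest work is that of Menezes and Plaxton \cite{menezes}. They prove the minimum-processing-time property for every tie-breaking order by a short exchange argument. They also give a converse, matroid and polymatroid interpretations, and an implementation by an augmented search tree.

Our proof takes that known property as its induction hypothesis. Its outline is the familiar ``greedy stays ahead'' argument, with an augmentation step like the one used for matroids \cite{edmonds}. Choosing a task of extreme deadline in a set difference also occurs in \cite{menezes}: there the earliest such task is removed from the competitor, whereas here the latest is shown to fit beside the greedy tasks.

\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{System Model}
We use the setting of the optimality theorem in \cite[Sec.~IV]{nguyen}. One core of frequency $f>0$ receives the tasks $[1:N]=\{1,\dots,N\}$ at time $0$. Task $i$ needs $\alpha_i\ge 0$ cycles, so its processing time is $p_i\triangleq\alpha_i/f$. Its deadline is a real number $\beta_i$. We number the tasks so that
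\begin{equation}
\beta_1\le\beta_2\le\dots\le\beta_N,
\label{eq:order}
\end{equation}
with ties broken arbitrarily. For a set $X$ of tasks, write
\[
p(X)\triangleq\sum_{i\in X}p_i,
\]
and let $X_{\le j}$ and $X_{>j}$ consist of the members of $X$ with index at most $j$ and greater than $j$, respectively.

\subsection{Problem Formulation}
A \emph{schedule} is a sequence of distinct tasks, executed one after another from time $0$ without preemption.

\begin{definition}
A schedule has an \emph{outage} if one of its tasks finishes after its deadline. A set of tasks is \emph{feasible} if some ordering of it is a schedule without outage.
\end{definition}

Deleting a task from a schedule delays no other task, so subsets of feasible sets are feasible. The problem is to find a schedule without outage that contains
\[
M\triangleq\max\{|S| : S\subseteq[1:N]\text{ is feasible}\}
\]
tasks.

\section{The Algorithm and Its Analysis}
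\label{sec:alg}

\subsection{The Optimal Job Scheduling}
Algorithm~\ref{alg:main} keeps a set $Q$ of accepted tasks, queued in increasing index order. When the turn of task $z$ comes, it is accepted if and only if
\begin{equation}
p(Q_{\le j})+p_z\le\beta_j
\quad\text{for all } j\in Q\cup\{z\},\ j\ge z.
\label{eq:test}
\end{equation}
This is \cite[Algorithm~1]{nguyen} in set notation: $Q$ is the set of nonzero entries of the array $\mathbf q$ there, and \eqref{eq:test} is its outage check. The tie-breaking rules prescribed there are among those allowed here.

\begin{algorithm}[t]
\caption{Shortest-First Admission \cite{moore,nguyen}}
\label{alg:main}
\begin{algorithmic}[1]
\State Number the tasks as in \eqref{eq:order} and set $Q\gets\emptyset$.
\For{each task $z$, in nondecreasing order of $p_z$}
  \If{\eqref{eq:test} holds}
    \State $Q\gets Q\cup\{z\}$
  \EndIf
\EndFor
\State \Return the tasks of $Q$ in increasing index order.
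\end{algorithmic}
\end{algorithm}

The left side of \eqref{eq:test} is the finishing time of task $j$ after $z$ is inserted, and the tasks before $z$ are not delayed. Hence the queue never has an outage, and $z$ is accepted exactly when inserting it creates none. In particular, the number $P$ of returned tasks satisfies $P\le M$.

\begin{table}[t]
\caption{Tasks of Example~\ref{ex:run}}
\label{tab:tasks}
\centering
\begin{tabular}{lcccc}
\toprule
Task $i$ & 1 & 2 & 3 & 4\\
\midrule
Processing time $p_i$ & 2 & 3 & 4 & 1\\
Deadline $\beta_i$ & 2 & 3 & 7 & 8\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
\label{ex:run}
The tasks in Table~\ref{tab:tasks} are examined in the order $4,1,2,3$. Tasks $4$ and $1$ are accepted. Task $2$ would finish at time $5>3$ and is rejected. Task $3$ is accepted, and the output $[1,3,4]$ has finishing times $2,6,7$.
\end{example}

\subsection{Time Complexity Analysis and Optimality Proof}

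\subsubsection{Time Complexity}
The two quantities stored at each node below are those of \cite[Sec.~3.1]{menezes}. Since all deadlines are known in advance, a fixed tree suffices. The optimality proof does not depend on this part.

\begin{proposition}
\label{prop:time}
Algorithm~\ref{alg:main} can be implemented with $\mathcal{O}(N\log N)$ arithmetic operations and comparisons.
\end{proposition}

\begin{proof}
Sort the tasks by deadline and by processing time. Build a binary tree of height $\lceil\log_2N\rceil$ whose leaves are $1,\dots,N$ from left to right. Let $Q^v$ be the set of tasks of $Q$ in the subtree of node $v$, and store at $v$
\[
w_v=p(Q^v),\qquad
s_v=\min_{j\in Q^v}\bigl(\beta_j-p(Q^v_{\le j})\bigr),
\]
where $\min\emptyset=+\infty$. Leaf $j$ stores $(p_j,\beta_j-p_j)$ if $j\in Q$, and $(0,+\infty)$ otherwise. A node with left child $\ell$ and right child $r$ has
\[
w_v=w_\ell+w_r,\qquad s_v=\min\{s_\ell,\ s_r-w_\ell\}.
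\]
Inserting or deleting a task therefore requires updating only one leaf-to-root path. The queue has no outage exactly when $s_{\mathrm{root}}\ge0$. To process $z$, insert it, and delete it again if $s_{\mathrm{root}}<0$. Each of the $N$ turns costs $\mathcal{O}(\log N)$ operations.
\end{proof}

\subsubsection{Optimality Proof}
For $0\le m\le P$, let $A_m$ be the set of the first $m$ tasks accepted by Algorithm~\ref{alg:main}. Here ``first'' refers to the time of acceptance, not to the position in the queue.

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, let $S$ be any feasible set of $m$ tasks. Then Algorithm~\ref{alg:main} accepts at least $m$ tasks, and
\[
p(A_m)\le p(S).
\]
In particular, it returns a schedule without outage of the maximum size $P=M$.
\end{theorem}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $m\ge1$. Removing any one task from $S$ leaves a feasible set, so by induction $A\triangleq A_{m-1}$ exists and
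\begin{equation}
p(A)+p_x\le p(S)\quad\text{for every }x\in S.
\label{eq:ih}
\end{equation}
Since $|S|>|A|$, we can take $z\triangleq\max(S\setminus A)$. For every $j\ge z$ we then have $S_{>j}\subseteq A_{>j}$, so \eqref{eq:ih} gives
\begin{equation}
p(A_{\le j})+p_z\le p(S)-p(A_{>j})\le p(S_{\le j})\le\beta_j.
\label{eq:chain}
\end{equation}
The last inequality holds because a schedule of $S$ without outage finishes all of the nonempty set $S_{\le j}$ by time $\beta_j$.

By \eqref{eq:chain}, task $z$ passes the test \eqref{eq:test} if $Q\subseteq A$ at its turn. As $z\notin A$, some task outside $A$ is therefore accepted no later than the turn of $z$. The first such task $a$ is the $m$-th accepted task, and $p_a\le p_z$ by the order of the scan. Thus
\[
p(A_m)=p(A)+p_a\le p(A)+p_z\le p(S),
\]
which completes the induction. Taking $m=M$ gives $P\ge M$. The output has no outage, so $P=M$.
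\end{proof}

\section{Comparison and Discussion}
\label{sec:discussion}

\subsection{Comparison With the Exchange Proofs}
The proof in \cite{menezes} first characterizes feasibility by workload inequalities (Lemma~2.1 there). It then fixes an optimal set of minimum total processing time, finds the first task on which that set and the greedy set disagree, and shows that this task is a greedy one. The task is swapped for a second one, chosen by deadline, and the new set is checked separately on either side of that deadline. The swap is repeated until the optimal set contains the greedy set. A maximality argument then shows that the two are equal (Lemma~4.1 there).

The proof of Theorem~\ref{thm:main} builds no new optimal solution, so there is no swap to justify or repeat. Its one chain of inequalities is the algorithm's own acceptance test. Of the feasibility criterion, it uses only the immediate direction: work finished by time $\beta_j$ takes at most $\beta_j$. Table~\ref{tab:compare} lists the differences.

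\begin{table}[t]
\caption{Ingredients of the Three Optimality Proofs}
\label{tab:compare}
\footnotesize
\begin{tabularx}{\columnwidth}{@{}LLLL@{}}
\toprule
 & Nguyen et al.\ \cite{nguyen} & Menezes and Plaxton \cite{menezes} & Theorem~\ref{thm:main}\\
\midrule
Auxiliary statements & Three & Two & None\\
\addlinespace
Main step & Replace a task or a block & Swap two chosen tasks & Test one chosen task\\
\addlinespace
Cases by size or deadline & Four & Two & One\\
\addlinespace
Separate closing argument & No task is left over & Greedy set is maximal & None\\
\bottomrule
\end{tabularx}
\end{table}

The earliest-deadline-first rule, due to Jackson \cite{jackson}, is an ingredient of both exchange proofs. Here it is a consequence. If Algorithm~\ref{alg:main} is run on a feasible set alone, Theorem~\ref{thm:main} says that every task is accepted, so that set has no outage in deadline order.

\subsection{The Two Choices in the Proof}
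The induction carries the bound on $p(A_m)$ because counting alone does not permit augmentation. Take three tasks with processing times $1,1,2$ and common deadline $2$. The two short tasks form a feasible set, but neither can be added to the long one.

The choice of the latest deadline also matters. In Example~\ref{ex:run}, the set $S=\{2,3,4\}$ is feasible and $A_2=\{1,4\}$, so $S\setminus A_2=\{2,3\}$. Task $3$ can be added to $A_2$, as the proof predicts. Task $2$ cannot, although it is shorter.

\section{Conclusion}
\label{sec:conclusion}
For tasks available together on one core, the optimality of shortest-first admission follows from a single induction on the number of accepted tasks. The algorithm never spends more time on $m$ tasks than a competitor does, and this leaves room for the latest-deadline task that it lacks from any feasible set of size $m+1$. Together with Proposition~\ref{prop:time}, this proves the optimality and running-time claims of \cite{nguyen} for their scheduling algorithm, under every tie-breaking rule. Like the theorem it reproves, it makes no optimality claim for random arrivals or several servers.

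\end{document}
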